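# HOW MANY PREDICTIONS DOES DENSEST k-SUBGRAPH NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the trade-off between the number of predictions and the approximation ratio for Densest $k$-Subgraph (DkS). A query asks whether a vertex belongs to a fixed optimum, and each answer is independently correct with probability $1/2+\epsilon$. For every $\rho\ge1$, we obtain an $O(\rho)$-approximation from

$$O\left(\frac{n}{\epsilon^2}\left(\frac1{\rho^2}+\frac1{\sqrt{\rho k}}\right)\right)$$

queries, in time linear in the input size and the number of queries.

Under the Strongish Planted Clique Hypothesis (SPCH), this bound is optimal in all four parameters whenever $\rho=o(k)$ and $k\le 2^{o(\sqrt{\log n})}$. The lower bound applies to fully adaptive polynomial-time algorithms, and it covers exact answers. For arbitrary $k$ and fixed $\epsilon$, we also show that $O(n^{\alpha})$ queries improve polynomially on the classical ratio $n^{1/4}$ as soon as $\alpha>1/2$.

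## 1 Introduction

The DkS problem takes an $n$-vertex graph $G=(V,E)$ and an integer $k$, and seeks $k$ vertices that span as many edges as possible. Any $\lfloor k/2\rfloor$ edges give an $O(k)$-approximation. The algorithm of Bhaskara et al. (2010), which we call BCCFV, achieves $O_\eta(n^{1/4+\eta})$. Under SPCH, no polynomial-time algorithm achieves $o(k)$ (Manurangsi et al., 2021).

Anonymous (2027) supplies the algorithm with noisy predictions of membership in an optimum $S^\star$ and finds two extremes. With one persistent prediction per vertex, the $o(k)$ barrier survives. With $O(n/\epsilon^2)$ fresh predictions placed adaptively, a 12-approximation is possible.

Both results consult the predictor about every vertex. We ask what a smaller budget buys: *how many predictions does a polynomial-time $\rho$-approximation need?* The graph already determines the optimal solutions, so any lower bound must be computational.

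**Contributions.** Our answer is the quantity

$$Q^\star:=\frac{n}{\epsilon^2}\left(\frac1{\rho^2}+\frac1{\sqrt{\rho k}}\right).$$

Both main theorems use the non-persistent model of Definition 4.

**Theorem 1 (Approximation with few predictions).** *Let $2\le k\le n$, $\rho\ge1$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/2)$. There is an algorithm that makes $O(Q^\star\log(1/\delta))$ queries, runs in time $O((n+|E|+Q^\star)\log(1/\delta))$, and returns an $O(\rho)$-approximation with probability at least $1-\delta$. All hidden constants are absolute.*

**Theorem 2 (Matching lower bound under SPCH).** *Assume SPCH. Let $k$, $\rho\ge1$, $\epsilon\in(0,1/2]$ and $w$ be functions of $n$ computable in time $\mathrm{poly}(n)$. Suppose that $w$ is nondecreasing and unbounded, and that*

$$w\rho\le k\le 2^{\sqrt{\log n}/w}$$

*for large $n$. Then no randomized polynomial-time algorithm with at most $Q^\star/w$ queries returns a $\rho$-approximation with probability at least $2/3$ on every sufficiently large instance $(G,k(n),S^\star)$.*

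The function $w$ may grow arbitrarily slowly, so not even a logarithm separates the two bounds. In this range of $k$ there are three regimes.

| Approximation ratio | Queries |
|---|---|
| $\rho\le k^{1/3}$ | $n/(\epsilon\rho)^2$ |
| $k^{1/3}\le\rho=o(k)$ | $n/(\epsilon^2\sqrt{\rho k})$ |
| $\rho\ge 2k$ | none |

In particular, the query bound of the earlier 12-approximation is optimal. The $o(k)$ barrier withstands $O(n/(\epsilon^2k))$ queries and falls to any asymptotically larger budget. Some restriction on $k$ is necessary in Theorem 2, since BCCFV makes no queries at all.

**Challenges and techniques.** *Approximation algorithm.* It suffices to find vertices that carry a $1/\rho$ fraction of the degree sum of $G[S^\star]$. Uniform sampling does this by testing a $1/\rho$ fraction of $V$. We test a much smaller sample, and then test random neighbors of the vertices that pass. Unless a prediction-free candidate is already good, such a neighbor is on average $\Omega(\rho)$ times more likely to lie in $S^\star$ than a uniform vertex. This saves a second factor of $\rho$. The term $1/\sqrt{\rho k}$ ensures that the first sample hits an optimum whose edges lie on few vertices.

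*Hardness.* Enumerating the oracle's answers cannot prove a bound above $O(k\log n)$, because exhaustive search takes time $n^{O(k)}$. We need a bound of $n^{1-o(1)}$. Our instances hide either about $k/\rho$ bicliques of size about $\rho$, or one biclique of size about $\sqrt{\rho k}$.

The main difficulty is that an algorithm unable to find a biclique might still aim its queries at it better than chance. To exclude this, we show that a graph product stays indistinguishable from its null version *even when one planted vertex is revealed*. We then combine independent products and pad them so that the planted target is an exact optimum, as the model requires.

**Further results.** Combining our algorithm with BCCFV gives a trade-off that does not involve $k$. We do not claim that this one is tight.

**Theorem 3 (Below $n^{1/4}$ with $n^\alpha$ predictions).** *For fixed $\alpha\in(1/2,1)$ and $\eta>0$, and every $k$, $O(n^\alpha/\epsilon^2)$ queries give an $O(n^{\alpha(1-\alpha)+\eta})$-approximation with probability at least $2/3$, in time $\mathrm{poly}(n,1/\epsilon)$.*

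## 2 Related Work

**Dense subgraphs with predictions.** The closest work is Anonymous (2027), whose non-persistent algorithm adapts that of Braverman et al. (2024) for independent sets. Bui et al. (2026) assume a prediction for the whole vertex set with small aggregate error. We know of no earlier lower bound for DkS with adaptive fresh queries.

**Parsimonious predictions.** Im et al. (2022) limit the number of predictions in caching. Bampis et al. (2024) use logarithmically many predictions to accelerate approximation schemes for dense instances, including DkS with $k=\Omega(n)$. Conditional query lower bounds are known for clustering (Ailon et al., 2018; Ergun et al., 2022). They rest on exponential-time hardness and enumeration of the answers.

**Planted clique.** We use a bipartite form of the randomized graph product (Berman & Schnitger, 1992). Our sparsity proof extends the dispersion argument of Manurangsi et al. (2021) and the sparse witnesses of Anonymous (2027) from the null case to the planted case. Hirahara & Shimizu (2024) develop hardness amplification for planted clique, of which we use a simple form. Brennan & Bresler (2020) study leaked information about the clique. In edge-query models (Rácz & Schiffer, 2020; Huleihel, 2026) the graph itself is hidden, whereas our algorithms see all of it.

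## 3 Problem Setup and Non-Persistent Vertex Predictions

Graphs are simple and undirected. Write $e(X)$ for the number of edges spanned by $X$. Fix an optimum $S^\star$, and put

$$m^\star:=e(S^\star),\qquad t(v):=|N(v)\cap S^\star|,\qquad t(X):=\sum_{v\in X}t(v).$$

A $\rho$-approximation is a $k$-set $X$ with $e(X)\ge m^\star/\rho$. Logarithms have base two unless written $\ln$.

**Definition 4 (Non-persistent vertex predictions).** The algorithm receives $G$, $k$ and $\epsilon$, and may query vertices adaptively and repeatedly. A query to $v$ returns $\mathbf 1\{v\in S^\star\}$ with probability $1/2+\epsilon$, and the opposite bit otherwise. Errors are independent across queries.

This is the non-persistent model of Anonymous (2027), with exact answers ($\epsilon=1/2$) also allowed.

## 4 Algorithm and Approximation with Few Predictions

This section proves Theorems 1 and 3.

### 4.1 Two-Stage Sampling Algorithm

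We use two classical subroutines, whose proofs are in Appendix A.

The first is the sequential test of Wald (1945). For $\theta\in(0,1]$, $\mathrm{Test}(v,\theta)$ queries $v$ repeatedly and tracks the number of ones minus the number of zeros. It accepts when this count equals $\lceil\ln(1/\theta)/(4\epsilon)\rceil$, and rejects when it equals $-\lceil1/\epsilon\rceil$.

**Lemma 5 (Sequential test).** *A member of $S^\star$ is accepted with probability at least $0.98$, at expected cost at most $(1+\ln(1/\theta))/\epsilon^2$. A nonmember is accepted with probability at most $\theta$, at expected cost at most $1/\epsilon^2$.*

The second is greedy completion (Feige et al., 2001), also used by Anonymous (2027). $\mathrm{Complete}(T)$ takes the union of $T$ with the $k$ vertices that have the most neighbors in $T$. It then deletes minimum-degree vertices from the induced subgraph until $k$ remain.

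**Lemma 6 (Completion).** *$\mathrm{Complete}(T)$ runs in linear time. If $|T|\le ck$, the number of edges in its output is at least*

$$\frac1{4(c+1)^2}\max\Big\{t(T),\ \frac kn\sum_{v\in T}\deg(v)\Big\}.$$

**Algorithm 1** Two-stage sampling

**Input:** $G$, $k$, $\epsilon$, the oracle, and a rate $f\in(0,1]$

**Output:** A set of $k$ vertices

1. Pad the endpoints of $\min\{|E|,\lfloor k/2\rfloor\}$ edges to a $k$-set $S^{\rm edge}$.
2. Let $H$ consist of the $k$ vertices of highest degree, and let $D$ be the least degree among them. Put $g:=\min\{1,n/(kD)\}$, with $g=1$ if $D=0$.
3. Sample each vertex of $V\setminus H$ independently with probability $f$. Let $R$ be the set of sampled vertices that pass $\mathrm{Test}(\cdot,k/n)$.
4. Select each pair $(u,v)$ with $u\in R$ and $v\in N(u)$ independently with probability $g$. Let $C$ be the set of second entries of selected pairs.
5. Let $T$ be the set of vertices of $C$ that pass a fresh $\mathrm{Test}(\cdot,\min\{1,k/(fn)\})$.
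6. Return the densest of $S^{\rm edge}$, $\mathrm{Complete}(H)$ and $\mathrm{Complete}(T)$.

If the number of queries is about to exceed $500fn/\epsilon^2$, set $T=\varnothing$ and go to Step 6.

### 4.2 Approximation Guarantee

The algorithm succeeds unless many optimum edges lie on a set too small to be sampled. The analysis reaches heavy vertices through lighter ones, as in the edge sampler of Eden & Rosenbaum (2018).

**Proposition 7 (One run).** *Let $\rho\ge1$ and $\rho^{-2}\le f\le1$. Suppose that every subset of $S^\star$ with at most $2/f$ vertices spans at most $\max\{m^\star/4,\,2\rho k\}$ edges. Then Algorithm 1 returns an $O(\rho)$-approximation with probability at least $0.01$.*

*Proof.* If $m^\star\le8\rho k$, then $e(S^{\rm edge})\ge\min\{m^\star,k/3\}\ge m^\star/(24\rho)$. We are also done if $\mathrm{Complete}(H)$ spans at least $m^\star/(64\rho)$ edges. By Lemma 6, we may therefore assume

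$$m^\star>8\rho k,\qquad t(H)<\frac{m^\star}4,\qquad \frac{k^2D}n<\frac{m^\star}{4\rho}.$$

The first and third inequalities give $g\ge4\rho k/m^\star$. Since $S^\star$ spans more than $m^\star/4$ edges, the hypothesis also gives $fk>2$. We first analyze the algorithm without its query cap.

*Cost.* Step 3 has expected cost at most $(fn+fk\ln(n/k))/\epsilon^2\le2fn/\epsilon^2$, and $\mathbb E|R|\le2fk$. Vertices of $R$ have degree at most $D$, so $\mathbb E|C|\le2fkDg\le2fn$. Step 5 therefore has expected cost at most

$$\frac{2fn+k\max\{0,\ln(fn/k)\}}{\epsilon^2}\le\frac{3fn}{\epsilon^2},$$

and $\mathbb E|T|\le3k$. By Markov's inequality, with probability at least $0.98$ the cap is respected and $|T|\le300k$.

*Many optimum edges are selected.* The set $K:=\{v\in S^\star:t(v)\ge fm^\star\}$ has at most $2/f$ vertices, so $e(K)\le m^\star/4$. Let $F$ consist of the edges of $G[S^\star]$ that avoid $H$ and do not lie inside $K$. Then $|F|\ge m^\star/2$. Orient each edge of $F$ away from an endpoint outside $K$. Every out-degree $o_u$ is then at most $fm^\star$.

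Call an arc $(u,v)$ of $F$ *live* if Step 4 selects it. Each arc is live with probability $p=afg$, where $a\ge0.98$ is the acceptance probability of a member in Step 3. Thus

$$pm^\star\ge2f\rho k\ge\max\{4,\,2k/\rho\}. \tag{1}$$

Let $Z$ count the live arcs, so that $\mu:=\mathbb EZ\ge pm^\star/2\ge2$. Different tails contribute independently, and hence

$$\operatorname{Var}Z\le\sum_u af\,(go_u+g^2o_u^2)\le\mu(1+gfm^\star)\le\mu(1+4\mu)\le5\mu^2.$$

By the Paley–Zygmund inequality, $Z\ge pm^\star/4$ with probability at least $1/24$.

*Their heads carry enough degree.* Let $Z_v$ count the live arcs entering $v$. It is binomial with parameters $i_v$ and $p$, where the in-degree $i_v$ is at most $t(v)$. Put $Y:=\sum_{v:i_v>0}Z_v^2/t(v)$. By (1),

$$\mathbb EY\le\sum_{v:i_v>0}(p+p^2i_v)\le pk+p^2m^\star\le2\rho p^2m^\star.$$

So $Y\le200\rho p^2m^\star$ with probability at least $0.99$. With probability at least $1/24-1/100$ both events hold, and Cauchy–Schwarz gives

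$$t(C\cap S^\star)\ge\frac{Z^2}{Y}\ge\frac{m^\star}{3200\rho}.$$

Given $C$, Lemma 5 and Markov's inequality show that Step 5 keeps half of this sum with probability at least $0.96$.

Altogether, with probability at least $0.96(1/24-1/100)-0.02>0.01$, the cap is respected, $|T|\le300k$, and $t(T)\ge m^\star/(6400\rho)$. Lemma 6 finishes the proof. □

*Proof of Theorem 1.* Take $f=\min\{1,\rho^{-2}+(\rho k)^{-1/2}\}$. Any set of at most $2/f$ vertices spans at most $2/f^2\le2\rho k$ edges, so Proposition 7 applies. One run makes $O(Q^\star)$ queries and otherwise takes linear time. Return the best of $O(\log(1/\delta))$ independent runs. □

*Proof of Theorem 3.* For target size $n^\kappa$, BCCFV has ratio $O_\eta(n^{\kappa(1-\kappa)+\eta})$ and runs in time $n^{O(1/\eta)}$ (Bhaskara et al., 2010, Theorem 4.5 and Appendix A.2). Put $f=n^{\alpha-1}$ and $\rho=n^{(1-\alpha)/2}\le n^{\alpha(1-\alpha)}$.

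If the hypothesis of Proposition 7 holds, a constant number of runs of Algorithm 1 suffice. Otherwise, some set of $k':=\min\{k,\lfloor2n^{1-\alpha}\rfloor\}$ vertices spans more than $m^\star/4$ edges. Run BCCFV with target size $k'$ and pad its output. Since $1-\alpha<1/2$, the ratio is $O(n^{\alpha(1-\alpha)+\eta})$. We run both procedures and keep the denser result. □

## 5 Hardness for Adaptive Predictions

This section proves Theorem 2. SPCH asserts that, for some $\beta_0\in(0,1/2)$, no $M^{o(\log M)}$-time algorithm distinguishes $\mathcal G(M,1/2)$ from $\mathcal G(M,1/2)$ with a planted $\lceil M^{\beta_0}\rceil$-clique, with both errors at most $1/3$ (Manurangsi et al., 2021).

### 5.1 Muting Part of the Target

Removing a rarely queried set from the oracle's target has little effect. We need a multiplicative form of this fact, because the relevant events have probability about $1/\rho$. The proof, in Appendix B.1, is a standard use of Hellinger distance.

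**Lemma 8 (Muting).** *Let $A\subseteq S$. Consider a procedure that makes boundedly many adaptive queries. Write $\mathbb E_1$ for expectation when the oracle has target $S$, and $\mathbb E_0$ when it has target $S\setminus A$. Let $q_A$ count the queries to $A$, and put $\iota:=\mathbb E_0\min\{1,\epsilon^2q_A\}$. Every $[0,1]$-valued function $\psi$ of the transcript satisfies*

$$\mathbb E_1\psi\le2\mathbb E_0\psi+66\iota,\qquad \mathbb E_0\psi\le2\mathbb E_1\psi+66\iota.$$

### 5.2 A Graph Product with a Marked Vertex

**Parameters.** Fix a rational $\beta\in(0,\beta_0]$. For large $M$, set

$$\lambda=\big\lfloor\min\{w(M)^{1/10},\log\log M\}\big\rfloor,\qquad \ell=\Big\lceil\frac{\log M}{\lambda}\Big\rceil,\qquad d=\Big\lceil\frac{96\lambda}{\beta}\Big\rceil,$$

$$b=\lceil M^{1-\beta/4}\rceil,\qquad n=M^{\lceil(1-\beta/2)\ell\rceil}.$$

From now on $k,\rho,\epsilon,w$ are evaluated at this $n$, so $w\ge\lambda^{10}$. Define

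$$(s,L)=\begin{cases}\big(\lceil200d^2\rho\rceil,\ \lfloor k/(8s)\rfloor\big)&\text{if }k\ge\rho^3,\\ \big(\lceil200d^2\sqrt{\rho k}\rceil,\ 1\big)&\text{if }k<\rho^3.\end{cases}$$

Since $\rho\le k/w$, we have $s=o(k)$. In both cases,

$$L\ge1,\qquad 8sL\le k,\qquad s\ge200d^2\rho,\qquad Ls^2\ge8d\rho k. \tag{2}$$

Finally, put $N=\lfloor n/(5L)\rfloor$ and $\pi=(s/N)^{1/\ell}$. From $\log n\le\lambda\ell^2$ and the upper bound on $k$, we obtain

$$\log k=o(\ell),\qquad 2^\ell=M^{o(1)},\qquad \pi=M^{-1+\beta/2+o(1)},\qquad \pi b=M^{\beta/4+o(1)}. \tag{3}$$

Every distribution below can be sampled in time $\mathrm{poly}(n)$ up to error $2^{-n}$, which we ignore.

**Construction.** The *base graph* is bipartite, and each side has $\ell$ groups of $b$ vertices. In the planted case, each base vertex is *planted* independently with probability $\pi$. In the null case, none is. Planted vertices on opposite sides are adjacent. Every other opposite pair is adjacent independently with probability $1/2$.

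The *product graph* $B$ has $N$ vertices on each side. Each product vertex independently draws one uniform *coordinate* from every group on its side. Two opposite product vertices are adjacent if all $\ell^2$ pairs of their coordinates are adjacent.

Let $P$ be the set of product vertices whose coordinates are all planted. It induces a complete bipartite graph. In the planted case, each vertex lies in $P$ with probability $s/N$. We use two properties:

- $B$ is *typical* if each side of $P$ has between $s/2$ and $3s/2$ vertices.
- $B$ is *sparse* if, for every set $W$ of at most $k$ vertices outside $P$, at most $d|W|$ edges of $B[W\cup P]$ meet $W$.

**Lemma 9 (Structure of the product).** *In both cases, $B$ is sparse with probability at least $1-1/M$. In the planted case, it is typical with probability at least $1-16/s$.*

The proof is in Appendix B.2.

Now let $v$ be a uniform product vertex, and consider three laws of the pair $(B,v)$. Under $\mathcal N$, the graph is null. Under $\mathcal P$, it is planted and independent of $v$. Under $\mathcal M$, it is planted and conditioned on $v\in P$. Put $\zeta:=M^{-\beta/20}$.

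**Lemma 10 (A revealed vertex does not help).** *Assume SPCH. Fix finitely many randomized $\mathrm{poly}(n)$-time algorithms $\Phi(B,v)$ with outputs in $[0,1]$. For infinitely many $M$, all of them satisfy*

$$|\mathbb E_{\mathcal P}\Phi-\mathbb E_{\mathcal N}\Phi|\le\zeta,\qquad|\mathbb E_{\mathcal M}\Phi-\mathbb E_{\mathcal N}\Phi|\le\zeta.$$

*Proof.* We turn one planted clique instance into $r:=\lceil M^{\beta/5}\rceil$ samples. Fix $r$ disjoint sets of $2\ell b$ input vertices, and view each as a base graph. These sets contain $o(M)$ vertices in total.

Drawing $j$ balls from an urn of $M$ balls in two colors, with or without replacement, gives color sequences at total variation distance $O(j/M)$ (Diaconis & Freedman, 1980). At a cost of $o(1)$, we may thus assume that on a planted input our vertices lie in the clique independently, each with probability $\pi_0:=\lceil M^{\beta_0}\rceil/M$.

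*Thinning.* Given numbers $\pi_x\le\pi_0$, retain each vertex $x$ with probability $\pi_x/\pi_0$. Resample with fair coins all pairs that contain an unretained vertex. A null input stays null. On a planted input, each $x$ is now planted independently with probability $\pi_x$. Taking $\pi_x=\pi$ and forming products gives $r$ independent samples from $\mathcal N$ or from $\mathcal P$, respectively.

*Marking.* To sample $\mathcal M$, first choose $v$ and the coordinates of all product vertices. Conditioning on $v\in P$ only forces the coordinates $x_1,\dots,x_\ell$ of $v$ to be planted.

For each base vertex $y$ on the opposite side, let $\tau_y\in\{0,1\}^\ell$ record its adjacencies to $x_1,\dots,x_\ell$. Under $\mathcal M$, these vectors are independent. Their common law $\nu$ returns the all-ones vector $\mathbf 1$ with probability $\pi$, and a uniform vector otherwise. Given the vectors, the vertices $y$ are planted independently, with probabilities

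$$\pi_y=\begin{cases}\pi/\nu(\mathbf 1)&\text{if }\tau_y=\mathbf 1,\\0&\text{otherwise.}\end{cases}$$

By (3), $\pi_y\le2^\ell\pi\le\pi_0$. We can therefore proceed in the reverse order. Draw the vectors $\tau_y$ from $\nu$. Thin with the probabilities $\pi_y$, using $\pi$ on the side of $v$. Then overwrite the edges at $x_1,\dots,x_\ell$ according to the vectors.

A planted input yields $r$ independent samples from $\mathcal M$. A null input would yield $r$ independent samples from $\mathcal N$ if the vectors were uniform. There are at most $M$ vectors in total, and $\chi^2(\nu\,\|\,\mathrm{Unif})\le2^\ell\pi^2$. Their joint $\chi^2$-divergence from uniform is thus at most $\exp(M2^\ell\pi^2)-1$, which is $o(1)$ by (3).

*Distinguishing.* For each $\Phi$ and each of the two constructions, compare the mean of $\Phi$ on the $r$ samples with its mean on $r$ self-generated samples from $\mathcal N$. Accept if some difference exceeds $\zeta/2$. By Hoeffding's inequality, each mean is within $\zeta/4$ of its expectation, except with probability $\exp(-\Omega(M^{\beta/10}))$. To avoid computing $\pi_0$, try every clique size between $M^\beta$ and $M$, reusing the vectors $\tau_y$, and accept if any trial does.

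Null inputs are accepted with probability $o(1)$. If the lemma failed for all large $M$, planted inputs would be accepted with probability $1-o(1)$. The running time is $\mathrm{poly}(n)=M^{O(\ell)}=M^{o(\log M)}$, which contradicts SPCH. □

### 5.3 The Direct-Sum Reduction

For $j\ge2d+1$, let $C_j$ be the $d$-th power of the $j$-cycle, which is $2d$-regular. A *block* is the disjoint union of a planted product graph, conditioned on being typical, and *padding*. The padding consists of $\lfloor N/(2d+2)\rfloor$ copies of each of $C_{2d+1}$ and $C_{2d+2}$.

The block's *target* has exactly $4s$ vertices, namely $P$ and some whole padding components. This is possible because $4s-|P|\ge s\ge2d(2d+1)$. We fix the number of components of each kind as a function of $|P|$, and choose the components uniformly. Given $P$, each padding vertex is chosen with probability at most $8s/N$.

Let $G$ be the disjoint union of $L$ independent blocks, one copy of $C_{k-4sL}$, and enough isolated vertices to reach $n$. Let $S^\star$ consist of the block targets and that copy. Then $|S^\star|=k$.

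A $k$-set *solves* a block if its intersection with the block's product graph spans more than $d$ edges per vertex.

**Lemma 11 (Optimality and solved blocks).** *If all $L$ product graphs are sparse, then $S^\star$ is an optimum, and every $\rho$-approximation solves at least $\max\{1,L/(18\rho)\}$ blocks.*

*Proof.* Let $P^\star$ be the union of the sets $P$. The graph $G[P^\star]$ has minimum degree at least $s/2\ge2d$. For every $k$-set $X$, sparsity gives

$$e(X)\le e(X\cap P^\star)+d|X\setminus P^\star|\le e(P^\star)-d|P^\star\setminus X|+d|X\setminus P^\star|=e(S^\star).$$

So $S^\star$ is optimal, and $m^\star\ge Ls^2/4$.

If $X$ solves $j$ blocks, then $e(X)\le dk+9js^2/4$. By (2), $dk\le Ls^2/(8\rho)$. Hence $e(X)\ge m^\star/\rho$ forces $j\ge L/(18\rho)$, and in particular $j\ge1$. □

*Proof of Theorem 2.* Suppose that $\mathcal A$ is such an algorithm, with at most $Q$ queries. We enforce its time and query bounds on all inputs, and replace infeasible outputs by arbitrary $k$-sets.

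Run $\mathcal A$ on $(G,k,S^\star)$, and independently choose a uniform block $i$. By Lemma 9, all product graphs are sparse with probability $1-o(1)$. By Lemma 11, block $i$ is solved with probability at least

$$\sigma:=\tfrac12\max\{1/L,\ 1/(18\rho)\}.$$

*Three statistics.* Stop the run once block $i$ has received $q_0:=\lfloor N/(1320s\epsilon^2)\rfloor$ queries. For a vertex $v$ of that block, let $q(v)$ count its queries in the stopped run. Define

$$\phi(v):=\min\{1,\epsilon^2q(v)\},\qquad \psi:=\frac1{q_0}\sum_v q(v).$$

Let $\xi$ indicate that the run finishes without being stopped and solves block $i$. Write $\mathbb E_1$ for expectation in this experiment. A stopped run has $\psi=1$, so

$$\sigma\le\mathbb E_1\psi+\mathbb E_1\xi,\qquad \mathbb E_1\psi\le\frac{Q}{Lq_0}. \tag{4}$$

*Muting block $i$.* In the *muted* experiment, the oracle treats every vertex of block $i$ as a nonmember. Write $\mathbb E_0$ for its expectations. Let $S_i$ be the target of block $i$, and put $I:=\mathbb E_0\sum_{v\in S_i}\phi(v)$. Apply Lemma 8 for fixed $(G,S^\star,i)$, and then average:

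$$\mathbb E_1\xi\le2\mathbb E_0\xi+66I,\qquad\mathbb E_0\psi\le2\mathbb E_1\psi+66I. \tag{5}$$

The muted run needs only the product graph $B$ of block $i$, since we can generate the other blocks together with their targets. Thus $\xi$, $\psi$ and $\phi(v)$ are $\mathrm{poly}(n)$-time statistics of $(B,v)$. Fix a large $M$ for which Lemma 10 holds for all three. By (3), $s\zeta\le1/s$.

The expectation $\mathbb E_0$ is $\mathbb E_{\mathcal P}$ conditioned on typicality, which has probability at least $1-16/s\ge1/2$. A sparse null product cannot be solved. Therefore

$$\mathbb E_0\xi\le2(1/M+\zeta)=O(1/s),\qquad \mathbb E_{\mathcal N}\psi\le\mathbb E_0\psi+O(1/s). \tag{6}$$

*Queries cannot be aimed at the target.* Each of the $2N$ product vertices lies in $P$ with probability $s/N$. Under $\mathcal N$, the marked vertex is uniform and independent of the run. Hence

$$\mathbb E_0\sum_{v\in P}\phi(v)\le2\,\mathbb E_{\mathcal P}\sum_{v\in P}\phi(v)=4s\,\mathbb E_{\mathcal M}\phi(v)\le4s\left(\frac{\epsilon^2q_0}{2N}\,\mathbb E_{\mathcal N}\psi+\zeta\right).$$

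Given $P$, the choice of padding components in block $i$ is independent of the muted run. The padding thus contributes at most $(8s/N)\epsilon^2q_0\,\mathbb E_0\psi$ to $I$. By (6) and the choice of $q_0$,

$$66I\le\tfrac12\mathbb E_0\psi+O(1/s). \tag{7}$$

*Conclusion.* Substituting (7) into the second inequality of (5) gives $\mathbb E_0\psi\le4\mathbb E_1\psi+O(1/s)$. The first inequality of (5), with (6) and (7), then gives $\mathbb E_1\xi\le2\mathbb E_1\psi+O(1/s)$. By (4),

$$\sigma\le\frac{3Q}{Lq_0}+O(1/s).$$

Since $s\ge200d^2\rho$ and $d\to\infty$, the last term is $o(\sigma)$. Thus $Q=\Omega(\sigma n/(s\epsilon^2))$.

If $k\ge\rho^3$, this is $\Omega(n/(\lambda^2\epsilon^2\rho^2))$. Otherwise $\sigma=1/2$, and it is $\Omega(n/(\lambda^2\epsilon^2\sqrt{\rho k}))$. In either case $Q=\Omega(Q^\star/\lambda^2)$. For large $M$, this contradicts $Q\le Q^\star/w\le Q^\star/\lambda^{10}$. □

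## A Deferred Proofs for the Algorithm

*Proof of Lemma 5.* The count is a $\pm1$ walk with drift $2\epsilon$, upward for a member and downward for a nonmember. Such a walk ever reaches distance $h$ against its drift with probability $\big(\frac{1-2\epsilon}{1+2\epsilon}\big)^h\le e^{-4\epsilon h}$. It reaches distance $h$ along its drift in expected time $h/(2\epsilon)$. Substitute the two thresholds, and use $e^{-4}<0.02$. □

*Proof of Lemma 6.* Let $X$ consist of the $k$ vertices with the most neighbors in $T$. Comparing $X$ with $S^\star$ and with a uniform $k$-set gives

$$\sum_{x\in X}|N(x)\cap T|\ge\max\Big\{t(T),\ \frac kn\sum_{v\in T}\deg(v)\Big\}.$$

The left side is at most $2e(T\cup X)$. Deleting a minimum-degree vertex from a $j$-vertex graph keeps at least a $(j-2)/j$ fraction of the edges. Starting from $j\le(c+1)k$ vertices, the deletions therefore keep a fraction of at least

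$$\frac{k(k-1)}{j(j-1)}\ge\frac1{2(c+1)^2}.$$

Bucketing by degree implements both the selection and the deletions in linear time. □

## B Deferred Proofs for Hardness

### B.1 Muting

*Proof of Lemma 8.* Include the procedure's coins in the transcript. Cut the transcript once $A$ has received $\lceil\epsilon^{-2}\rceil\le2\epsilon^{-2}$ queries. Let $\mu_0,\mu_1$ be the two laws of the cut transcript, and put

$$h:=\sum_x\big(\sqrt{\mu_0(x)}-\sqrt{\mu_1(x)}\big)^2.$$

Under $\mu_0$, a cut occurs with probability at most $\iota$, and the expected number of queries to $A$ is at most $2\iota/\epsilon^2$.

If $\epsilon\le1/4$, each query to $A$ contributes $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$ to the relative entropy. Other queries contribute nothing. By the chain rule, $h\le\mathrm{KL}(\mu_0\|\mu_1)\le32\iota$.

If $\epsilon>1/4$, couple the two runs until the first query to $A$. This gives $h\le2\,\mathrm{TV}(\mu_0,\mu_1)\le2\,\mathbb P_0[q_A\ge1]\le32\iota$.

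Pointwise, $\mu_1\le2\mu_0+2(\sqrt{\mu_0}-\sqrt{\mu_1})^2$, and the same holds with the two laws exchanged. Replacing $\psi$ by $1$ on cut transcripts gives $\mathbb E_1\psi\le2(\mathbb E_0\psi+\iota)+2h$. Replacing it by $0$ gives $\mathbb E_0\psi\le\iota+2\mathbb E_1\psi+2h$. □

### B.2 Structure of the Product

*Proof of Lemma 9.* *Typicality.* The size of one side of $P$ has mean $s$. Two vertices on that side both lie in $P$ with probability at most $(\pi^2+\pi/b)^\ell$. By (3), the variance is at most

$$s+s^2\big((1+1/(\pi b))^\ell-1\big)\le2s.$$

Chebyshev's inequality bounds the failure probability by $8/s$ per side.

*Two properties of the coordinates.* Put $c:=\beta/8$ and $J:=k\ell^3$. For a set $U$ of base vertices, let $\Gamma(U)$ be the set of product vertices whose unplanted coordinates all lie in $U$. In both the planted and the null case, the following hold with probability $1-M^{-\omega(1)}$.

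(a) Any $d$ product vertices on one side have at least $cd\ell$ distinct coordinates.

(b) $|\Gamma(U)|\le J$ whenever $|U|\le k\ell$.

If (a) fails for a given $d$-set, then at least $(1-c)d\ell$ of its draws repeat an earlier draw. This has probability at most $2^{d\ell}(d/b)^{(1-c)d\ell}$. We have $N\le M^{(1-\beta/2)\ell+1}$ and $b^{1-c}\ge M^{1-3\beta/8}$. A union bound over at most $2N^d$ sets gives

$$2\big(2dM^{-\beta/8+1/\ell}\big)^{d\ell}=M^{-\omega(1)}.$$

For (b), Chernoff's inequality and (3) show that, with probability $1-M^{-\omega(1)}$, every group has at most $(1+1/\ell)\pi b$ planted vertices. Fix such a planted set. Since $k\ell\le\pi b/\ell$, each product vertex lies in $\Gamma(U)$ independently, with probability at most $(1+2/\ell)^\ell\pi^\ell\le e^2s/N$. Hence

$$\mathbb P\big[|\Gamma(U)|\ge J\big]\le(2e^3s/J)^J\le2^{-J}.$$

There are at most $M^{k\ell}\le2^{k\lambda\ell^2}\le2^{J/2}$ sets $U$, which proves (b).

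*Sparsity.* Fix planted vertices and coordinates that satisfy (a) and (b). Only the base edges remain random. Suppose that $W$ is a minimal set violating sparsity. Then $W$ is nonempty, and each of its vertices has more than $d$ neighbors in $W\cup P$.

Let $U$ be the set of unplanted coordinates of vertices of $W$, and put $u:=|U|$. Then $1\le u\le k\ell$ and $W\cup P\subseteq\Gamma(U)$. Each $x\in U$ is therefore adjacent to all coordinates of some $d$ vertices of $\Gamma(U)$ on the opposite side.

By (b), there are at most $M^uJ^{du}$ ways to choose $U$ and these vertices. By (a), each choice requires at least $ucd\ell/2$ distinct base edges. All these edges meet $U$, so they are present independently with probability $1/2$.

Finally, $cd\ell\ge12\log M$, and $\log J=o(\ell)$ by (3). The probability of a violation is at most

$$\sum_{u\ge1}\big(MJ^d2^{-cd\ell/2}\big)^u\le\sum_{u\ge1}\big(M2^{-cd\ell/4}\big)^u\le\sum_{u\ge1}M^{-2u}.$$

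Together with the failure probabilities of (a) and (b), this is below $1/M$. □
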